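# Verifying Positive Data Tree Rewriting with Forbidden Prefixes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genest, Muscholl and Wu showed that pattern reachability, and termination from a given document, are decidable for positive data tree pattern rewriting systems. Such a system has a non-recursive DTD, positive guards, a positive invariant preserved by its rules, and a bound on the simple paths of its reachable documents. We give a short proof of this theorem, using no outside result except the lemmas of Higman and König. If a pattern is unreachable, then finitely many forbidden prefixes certify this, and a certificate can be checked on small trees. The proof needs neither tree decompositions nor predecessor bases, and the algorithms do not need to be told the path bound.

**Keywords:** Active documents, data tree rewriting, inductive invariants, well-quasi-orders.

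## 1. Introduction

An active document is an XML tree that changes as the services embedded in it are called. Its static analysis has to cope with unboundedly many calls and with data from an infinite domain. Genest, Muscholl and Wu [8] model such documents by *data tree pattern rewriting systems* (DTPRS). Their main theorem states that pattern reachability and termination are decidable for *positive* DTPRS. In these systems the DTD is non-recursive, guards and invariant are positive, the rules preserve the invariant, and simple paths through tree edges and shared data values have length at most some $K$.

Their proof uses backward search in a well-structured transition system. It computes predecessor bases among the trees with path bound $K$. It tests the outcome against the initial trees by appeal to the methods of [4]. It obtains the required well-quasi-order by taking tree decompositions, encoding them as labeled trees, and recovering graph embeddings from embeddings of the codes.

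Our aim is a short and complete proof of the same theorem. We look at the minimal trees that are *not* prefixes of reachable trees. Removing one leaf from such a tree gives a prefix of a reachable tree, so its simple paths have length at most $2K+2$. A direct induction then shows that there are finitely many of these trees. Their absence is an inductive invariant, and we find it by trying all finite sets of trees. One shrinking argument provides all the tests that a candidate must pass. The bound $K$ serves only to show that the search halts, so it need not be part of the input.

*Related work:* Graphs without long paths are well-quasi-ordered by a theorem of Ding [5]. We prove the version that we need, by the vertex-deletion induction familiar from [5] and [12, Lemma 6.13], and claim no novelty for it. Orders of this kind were applied to the $\pi$-calculus by Meyer [11], and to backward search in graph rewriting by König and Stückrath [10].

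Searching in parallel for a run and for a downward-closed invariant is the forward method of [7, 3]. Wies, Zufferey and Henzinger [14] used it for depth-bounded processes with an unknown bound. These works describe invariants by limits or ideals, which must be represented and made effective. We avoid that step by using forbidden substructures checked on small models, an idea found in [13] and in view abstraction [1]. Shrinking a document to a prefix that respects a DTD comes from [2] and is also used in the appendix of [8]. The termination test is the usual finite reachability tree [6], as in [8]. Our contribution is the short route through these ideas given by Propositions 5 and 6.

*Organization of the paper:* Section 2 recalls the model. Section 3 states and proves the theorem, with the well-quasi-order treated last. The appendix shows why an assumption on preservation of the invariant is needed.

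## 2. Definitions and notations

The model is that of [8]. Let $\Sigma$ be a finite set of tags and $\mathcal D$ an infinite set of data values. A *data tree* is a finite, rooted, unordered tree whose nodes carry tags, except that a leaf may carry a data value instead. The *kind* of a node is its tag, or $\mathit{dom}$ for a data leaf. A *prefix* of a tree is a nonempty set of nodes closed under ancestors, viewed as a tree.

A *data tree pattern* (DTP) is a tree with child and descendant edges, together with a Boolean combination of equalities between variables. Its nodes carry tags or the wildcard $*$, and its leaves may also carry variables. A *matching* into a data tree respects the root, the tags and both types of edges. It sends wildcards to tagged nodes, and variables to data leaves whose values form a valuation satisfying the constraint. It need not be injective. A *relative* DTP has a node *self* whose image is prescribed.

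A *query* consists of a relative DTP, the *body*, and a tree, the *head*. Leaves of the head may carry tags, data values or variables of the body. Each matching of the body produces an *answer*, namely the corresponding instance of the head. It will not matter whether equal answers are merged or repeated.

A *DTD* specifies the allowed root tags, the allowed parent–child pairs of kinds, and a *counting condition* for each tag. This condition is a Boolean combination of statements "the node has at least $k$ children of kind $b$". The DTD is *positive* if these combinations use no negation. It is *non-recursive* if the allowed pairs form an acyclic relation, and its trees then have depth at most $B=|\Sigma|$. (The allowed pairs are implicit in [8]. We name them because lower bounds on numbers of children cannot by themselves bound the depth.)

A *DTPRS* $(\mathcal R,\Delta)$ has a finite set $\mathcal R$ of rules and an *invariant* $\Delta$. The invariant is the conjunction of a DTD and a Boolean combination of DTPs. Trees satisfying it are *valid*. A *rule* has two parts:

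- The *locator* $L$ is a relative DTP. Its non-root nodes may be marked for deletion. Its tag and wildcard nodes may be marked with a new tag, or with a forest to append, or both. Leaves of these forests carry tags, data values, variables or queries.
- The *guard* is a Boolean combination of relative DTPs.

The finitely many data values written in the rules are called *constants*. A value is *fresh* for $T$ if it is not a constant and does not occur in $T$.

To *apply* a rule to $T$, choose an injective matching $\mu$ of $L$ into $T$, and distinct fresh values for the variables that occur in the forests but not in $L$. Guard and queries are evaluated on $T$, with *self* sent to $\mu(\mathit{self})$. In the forests, replace variables by their values and queries by their answers. Then append, rename, and finally delete subtrees at the images of the marked nodes. Call the result $T'$. The application is a *step*, written $T\to T'$, if the guard is true and both $T$ and $T'$ are valid.

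A node of $T'$ is *old* if it comes from $T$. The *core* of $T'$ consists of the old nodes that lie in $\mu(L)$ or are ancestors of its nodes in $T$, together with the appended nodes outside answers. By this definition:

$$\text{a node outside the core lies in an answer, or is old and has an unchanged subtree.}\tag{$*$}$$

**Lemma 1.** *Let $T$ be a prefix of $U$.*

1. *The matchings of a (relative) DTP into $T$ are its matchings into $U$ with image in $T$.*
2. *Apply a rule to $T$ and to $U$ with the same $\mu$ and the same fresh values, with results $T'$ and $U'$. Then $T'$ is a prefix of $U'$ with the same core. It contains the old nodes of $U'$ that lie in $T$, and the whole of each answer in $U'$ produced by a matching into $T$. It meets no other answer.*

*Proof.* The labels and the child and descendant relations of $T$ are those induced by $U$, which gives (1). The claims on answers follow from (1). Apart from answers, both applications append the same nodes, and they make the same renamings. A node of $T$ has the same ancestors in both trees, so it is deleted in both or in neither. ∎

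We consider two problems.

- *Pattern reachability:* the input includes a DTP $P$ and a set $\mathit{Init}$ of valid trees, described by an arbitrary DTD and an arbitrary Boolean combination of DTPs. Does $P$ match a tree reachable from $\mathit{Init}$?
- *Termination:* the input includes a valid tree $T_0$, and we put $\mathit{Init}=\{T_0\}$. Is every run from $T_0$ finite?

## 3. Positive DTPRS

The undirected graph $G(T)$ consists of the tree $T$ and one extra vertex for each value occurring in $T$, joined to the leaves carrying that value. Let $\mathcal T_K$ be the set of data trees $T$ such that every simple path of $G(T)$ has length (number of edges) at most $K$. A DTPRS with initial set $\mathit{Init}$ is *positive* under the following conditions.

- **Non-recursive DTD:** the DTD of $\Delta$ is non-recursive.
- **Positivity:** this DTD is positive, and no DTP is negated in $\Delta$ or in a guard. Inequalities of data values inside a DTP are allowed.
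- **Bounded simple paths:** for some $K$, all reachable trees belong to $\mathcal T_K$.
- **Preservation:** when a rule with a true guard is applied to a reachable tree, the result has only allowed parent–child pairs, and the nodes of its answers satisfy their counting conditions.

The first three conditions are the definition in [8]. The fourth follows from the assumption, made there for every DTPRS, that the rules preserve $\Delta$. It is weaker, since it lets the other parts of $\Delta$ block a step. It cannot be dropped (see the appendix).

**Theorem 2** ([8, Theorem 5]). *Pattern reachability and termination are decidable for positive DTPRS.*

Our algorithms will not take $K$ as input.

Two trees are *isomorphic* if they differ by a renaming of nodes and a permutation of $\mathcal D$ fixing the constants. Matchings, validity and steps are invariant under isomorphism. Up to isomorphism there are finitely many trees of each size, and finitely many successors of each tree. Both can be listed effectively.

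Write $T\preceq U$ if $T$ is isomorphic to a prefix of $U$. This is the order of [8], adjusted to respect constants. A quasi-order is a *well-quasi-order* (wqo) if every infinite sequence $x_0,x_1,\dots$ has $x_i\le x_j$ for some $i<j$. We use the next theorem now and prove it in Section 3.3.

**Theorem 3.** *For every $K$, the relation $\preceq$ is a wqo on $\mathcal T_K$.*

### 3.1 Enlarging and shrinking steps

**Proposition 4.** *In a positive DTPRS, let $T\to T'$ and $T\preceq U$ with $U$ reachable. Then $U\to U'$ for some $U'$ with $T'\preceq U'$.*

*Proof.* Up to isomorphism, $T$ is a prefix of $U$ and the fresh values of the step are fresh for $U$. Make the same application to $U$. By Lemma 1 the positive guard remains true, and $T'$ is a prefix of the result $U'$.

It remains to see that $U'$ is valid. It inherits from $T'$ the root condition and the positive combination of DTPs in $\Delta$. Its parent–child pairs are allowed, by preservation. The counting conditions hold at the nodes of $T'$ by positivity, and in answers by preservation. They hold at all other nodes by $(*)$, since $U$ is valid. ∎

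An *atom* is a property of a tree $T$ of the form "$P$ matches $T$" or "$S\preceq T$", for a given DTP $P$ or tree $S$. A *specification* is a conjunction of finitely many DTDs and a Boolean combination of atoms. The next proposition uses neither positivity nor the path bound.

**Proposition 5.** *Given a DTPRS with a non-recursive DTD and specifications $\varphi,\psi$, one can decide whether there is a step $T\to T'$ with $T\models\varphi$ and $T'\models\psi$. One can also decide whether some valid tree satisfies $\varphi$.*

*Proof.* The second question is the first one for a single rule that does nothing. For the first, add $\Delta$ as a conjunct to $\varphi$ and $\psi$. We show that if there is such a step, then there is one from a tree of computably bounded size. Exhaustive search then decides the question.

Let $m$ bound the thresholds in the DTDs of $\varphi$ and $\psi$. Call a prefix *full* if each of its nodes retains, for each kind, either all its children of that kind or at least $m$ of them. In a tree of depth at most $B$, any $s\ge1$ nodes lie in a full prefix with at most $cs$ nodes, where
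$$c=(B+1)\bigl(1+m(|\Sigma|+1)\bigr)^B .$$
To build it, add the ancestors, and then add the missing children level by level from the root.

By *witnesses* for a specification or guard in a tree, we mean the nodes of one occurrence of each of its atoms (or relative DTPs) that holds there. A full prefix containing the witnesses still satisfies the specification or guard. Indeed, true atoms keep their occurrences, false atoms stay false, and numbers of children are unchanged up to $m$.

Now let $T\to T'$ be a step as required, with locator $L$ and matching $\mu$. Choose, by the construction above:

1. a full prefix $V$ of $T'$ containing the core and witnesses for $\psi$;
2. a full prefix $W$ of $T$ containing $\mu(L)$, witnesses for $\varphi$ and for the guard, the old nodes of $V$, and, for each answer that meets $V$, the image of one matching that produces it.

Let $n$ be the total number of nodes in the patterns, trees and forests of $\mathcal R$, $\varphi$ and $\psi$, counted with repetitions. The core and the witnesses for $\psi$ have at most $(B+1)n\le cn$ nodes together. Hence $|V|\le c^2n$ and $|W|\le c(n+n|V|)\le 2c^3n^2$.

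The tree $W$ satisfies $\varphi$ and the guard. Make the same application to $W$, with result $W'$. Lemma 1 gives $V\subseteq W'\subseteq T'$. We check that $W'$ is a full prefix of $T'$. Nodes of $V$ retain enough children because $V$ is full. Nodes in answers retain all their children. By $(*)$, any other node of $W'$ has the same children, with the same labels, in $W'$ as in $W$, and in $T'$ as in $T$. It retains enough of them because $W$ is full.

Thus $W'\models\psi$. In particular $W'$ is valid, and $W\to W'$ is the small step that we wanted. ∎

### 3.2 Pattern reachability and termination

Fix a positive DTPRS. A tree $T$ *avoids* a set $\mathcal S$ of trees if no $S\in\mathcal S$ satisfies $S\preceq T$. A *certificate* for a DTP $P$ is a finite set $\mathcal S$ of data trees such that:

- **(C1)** every initial tree avoids $\mathcal S$;
- **(C2)** if $T\to T'$ and $T$ avoids $\mathcal S$, then $T'$ avoids $\mathcal S$;
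- **(C3)** $P$ matches no valid tree that avoids $\mathcal S$.

**Proposition 6.** *In a positive DTPRS, $P$ matches no reachable tree if and only if $P$ has a certificate.*

*Proof.* Given a certificate, all reachable trees avoid it by (C1) and (C2), and (C3) applies to them.

Conversely, suppose that $P$ matches no reachable tree. Put
$$I=\{T \mid T\preceq U\text{ for some reachable }U\}.$$
Let $\mathcal S$ contain, up to isomorphism, the trees outside $I$ whose proper prefixes all belong to $I$. A tree in $I$ avoids $\mathcal S$, since $I$ is downward closed. A tree outside $I$ does not, as one sees by taking a smallest prefix outside $I$. So the trees avoiding $\mathcal S$ are exactly those of $I$. Now (C1) is immediate, (C2) is Proposition 4, and (C3) follows from Lemma 1(1).

It remains to show that $\mathcal S$ is finite. Let $K$ be a path bound for the reachable trees, so that $I\subseteq\mathcal T_K$. Take $S\in\mathcal S$ with at least two nodes, and a leaf $x$ of $S$. Then $S-x\in I$. Deleting $x$ from $G(S)$ leaves $G(S-x)$, and possibly the value of $x$ as an isolated vertex. So deleting $x$ from a simple path of $G(S)$ leaves at most two pieces, each of length at most $K$.

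Hence $S\in\mathcal T_{2K+2}$, which also holds for trees with one node. By minimality, distinct members of $\mathcal S$ are incomparable. Theorem 3 shows that $\mathcal S$ is finite. ∎

*Proof of Theorem 2.* We begin with pattern reachability. For finite $\mathcal S$, avoiding $\mathcal S$ is a Boolean combination of atoms. So Proposition 5 decides whether any of (C1)–(C3) has a counterexample. Run two searches in parallel. One lists the finite runs from initial trees, up to isomorphism, until it finds a match of $P$. The other lists the finite sets of trees until it finds a certificate. By Proposition 6 exactly one search succeeds, and it gives the answer.

For termination, unfold the runs from $T_0$ into a search tree, keeping one successor from each isomorphism class. Cut a branch $T_0\to\dots\to T_j$ as soon as $T_i\preceq T_j$ for some $i<j$. The search tree is finitely branching, and has no infinite branch by Theorem 3. By König's lemma it is finite, so we can compute it.

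If no branch is cut, the search tree contains all runs up to isomorphism, and the system terminates. If a branch is cut, Proposition 4 lets us repeat the steps from $T_i$ to $T_j$ starting at $T_j$. This leads to a tree $U$ with $T_j\preceq U$, hence $T_i\preceq U$. We can therefore repeat them forever, and the system does not terminate. ∎

### 3.3 Well-quasi-ordering for data trees

We use *Higman's lemma* [9]: if $Y$ is well-quasi-ordered, then so are the finite lists over $Y$, where $(y_1,\dots,y_p)\le(z_1,\dots,z_q)$ means that there are $i_1<\dots<i_p$ with $y_h\le z_{i_h}$ for all $h$.

For a finite set $\Lambda$, let $\mathcal H(k,\Lambda)$ be the class of finite connected rooted graphs, with vertices labeled in $\Lambda$, whose simple paths *starting at the root* have length at most $k$. An *embedding* is an injective map that preserves the root and the labels, and sends edges to edges.

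**Lemma 7.** *$\mathcal H(k,\Lambda)$ is well-quasi-ordered by embeddability.*

*Proof.* We use induction on $k$, for all $\Lambda$ at once. For $k=0$ the graphs are single labeled vertices.

Let $k>0$ and $H\in\mathcal H(k,\Lambda)$, with root $r$. Add to every label a bit saying whether the vertex is adjacent to $r$. Then delete $r$, and root each remaining component at a neighbor of $r$. A simple path from this new root inside its component can be extended backwards to $r$. So we obtain a finite list of graphs in $\mathcal H(k-1,\Lambda\times\{0,1\})$.

Given an infinite sequence in $\mathcal H(k,\Lambda)$, pass to a subsequence $H_0,H_1,\dots$ with equal root labels. By induction and Higman's lemma there are $i<j$ such that the components obtained from $H_i$ embed into distinct components obtained from $H_j$. Combine these embeddings and send root to root. The extra bit ensures that edges at the root are preserved. ∎

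*Proof of Theorem 3.* Root $G(T)$ at the root of $T$. Label each tree node by its kind, each vertex representing a constant by that constant, and every other value vertex by a new symbol. There are finitely many labels. By Lemma 7 it suffices to show that an embedding $f$ of $G(T)$ into $G(U)$ yields $T\preceq U$.

The map $f$ sends tree nodes to tree nodes of the same kind. Being injective, it sends the tree path from the root to a node $x$ onto the tree path from the root to $f(x)$. So it preserves parents, and maps $T$ onto a prefix of $U$. A data leaf is adjacent to exactly one value, so a leaf with value $d$ goes to a leaf with value $f(d)$. On values, $f$ is injective, fixes constants, and sends non-constants to non-constants. It therefore extends to a permutation of $\mathcal D$ fixing the constants, and $T\preceq U$. ∎

## 4. Conclusion

For a positive DTPRS, the prefixes of reachable documents are described by finitely many forbidden trees, and any proposed set of forbidden trees can be tested as an invariant on small documents. These two facts decide pattern reachability. The same order decides termination from a given document. Neither algorithm needs the value of the path bound. The proof establishes decidability only, and gives no estimate of running time.

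## Appendix

**Remark 8.** If $\Delta$ only filters out invalid results, and no preservation is assumed, then both problems are undecidable even under the other three conditions of Section 3. This remark is not used above.

*Proof.* We simulate a deterministic two-counter machine. The root tag is the control state. Counter $i$ is the number of children of the root tagged $c_i$, each of which has one data leaf with its own value. The initial tree is a root carrying the initial state. Every rule renames the root. An increment appends a tree $c_i(X)$ with $X$ fresh, and a decrement deletes such a tree.

The zero test for counter $i$ appends to the root the answers of the query with body $*(c_i(X))$ and head $e(X)$. Take a positive non-recursive DTD that accepts the configurations above and requires every $e$-node to have a child with a further tag $f$. The result of the zero test is valid exactly when there is no answer, that is, when counter $i$ is zero.

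All guards are trivial and all reachable trees lie in $\mathcal T_6$. The machine halts if and only if the halting tag can appear at the root, and also if and only if the system terminates. ∎
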